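\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper, total={7in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\x}{{\bf x}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newtheorem*{theo*}{Theorem}
\newtheorem*{prop*}{Proposition}

\begin{document}

\title{A Two-Moment Proof for Noisy Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Importance sampling (IS) is often run with random estimates in place of the values of the target density. Llorente, Martino, Read and Delgado-G\'omez gave a theorem on the unbiasedness, consistency and increased variance of the resulting estimators. In this work, we obtain that theorem, and the optimal proposal densities, from the first two moments of a single weighted sample. One calculation serves all the estimators. It needs no law of total variance, covariance computation, extended target or central limit theorem. For the self-normalized estimator, variance has the first-order meaning used in the original paper. We show that the comparison of its exact variances can fail at any given sample size $N\geq 2$, and that it holds for all large $N$ under mild conditions.
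\end{abstract}

\section{Introduction}

In latent variable models, likelihood-free inference and the filtering of diffusions, the target probability density function (pdf) is typically available only through a random estimate \cite{fearnhead,tran,noisysurvey}. Using this estimate in the weights of an importance sampling (IS) scheme gives {\it noisy IS}. The theorem of Llorente et al.\ \cite[Sect.~3]{source} states that the three usual estimators still converge, that the two linear ones are still unbiased, and that the noise increases their variance. The same paper derives the proposal that minimizes each variance.

Two lines of proof are available. The first conditions on the whole sample and applies the laws of total expectation and total variance \cite{source,noisysurvey}. It handles the self-normalized estimator separately, through two variances and a covariance \cite{source,survey}. The second includes the noise in the state and goes through a central limit theorem (CLT) \cite{fearnhead,tran,rohrbach}.

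In this work, we give a shorter and self-contained proof. We write the three estimators in terms of one weighted average, whose mean does not involve the noise power and whose variance is increasing in it. Both ingredients are known. The moment formula appears in the stochastic simulation literature, see Chen and Choe \cite[Lemma~1]{chenchoe} and also \cite{choe}. Centering the numerator of a ratio is a classical device in survey sampling and in IS \cite{cochran,geweke}. Our contribution is to show that they can replace the other steps of the earlier proofs. We also determine in which sense the variance claim holds for the self-normalized estimator.

\section{Background}

\subsection{Noisy framework}

We keep the notation of \cite{source}. An evaluation at $\x\in\mathcal{X}\subseteq\mathbb{R}^d$ returns a random variable $\widetilde{m}(\x)$, whose law depends measurably on $\x$. Its mean is $m(\x)$ and its variance is $s(\x)^2\in[0,\infty]$, i.e.,
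\begin{equation}\label{eq_noise}
\Exp[\widetilde{m}(\x)]=m(\x),\qquad \Exp[\widetilde{m}(\x)^2]=m(\x)^2+s(\x)^2.
\end{equation}
In Bayesian inference with an unbiased likelihood estimate, $m$ is the unnormalized posterior. Given ${\bf f}:\mathcal{X}\to\mathbb{R}^{d_f}$, the quantities of interest are
\[
\bar{Z}=\int m\neq 0,\qquad {\bf I}=\frac{1}{\bar{Z}}\int {\bf f}\,m.
\]
All integrals are over $\mathcal{X}$ with respect to $d\x$, and $0\cdot\infty=0$.

\subsection{Assumptions}

The proposal pdf $q$ is positive on $\mathcal{X}$. This is the usual support condition, since points where both $q$ and $m$ vanish can be removed from $\mathcal{X}$. We also assume
\begin{equation}\label{eq_ass}
\int \left(1+\norm{{\bf f}(\x)}_2\right)\Exp|\widetilde{m}(\x)|\,d\x<\infty,
\end{equation}
which says exactly that the two linear estimators below have expectations. For $\widetilde{m}\geq0$, it only asks that $\bar{Z}$ and ${\bf I}$ exist. Negative realizations and infinite variances are allowed.

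\section{Convergence and Variance of Noisy IS}

Noisy IS generates $N$ independent pairs $(\x_n,w_n)$, with $\x_n\sim q$ and $w_n=\widetilde{m}(\x_n)/q(\x_n)$. With $\widehat{{\bf E}}=\frac1N\sum_{n} w_n{\bf f}(\x_n)$, the estimators are
\[
\widehat{Z}=\frac1N\sum_{n=1}^N w_n,\qquad
\widehat{{\bf I}}_\text{std}=\frac{\widehat{{\bf E}}}{\bar{Z}},\qquad
\widehat{{\bf I}}_\text{self}=\frac{\widehat{{\bf E}}}{\widehat{Z}}.
\]
We set $\widehat{{\bf I}}_\text{self}={\bf f}(\x_1)$ if $\widehat{Z}=0$. The {\it non-noisy counterparts} are the special case $\widetilde{m}=m$, $s=0$, which also satisfies Eq.~\eqref{eq_ass}.

For $\widehat{Z}$ and $\widehat{{\bf I}}_\text{std}$, we compare exact variances. For $\widehat{{\bf I}}_\text{self}$, we compare the {\it first-order variance}
\begin{equation}\label{eq_first}
\Var\big[\widehat{{\bf E}}-{\bf I}\,\widehat{Z}\big]\big/\bar{Z}^2,
\end{equation}
which is the large-$N$ variance used in \cite[Sect.~4.3]{source}, written there as three terms. Its relation to the exact variance is settled after the proof. Vector estimators are compared along every direction ${\bf a}\in\mathbb{R}^{d_f}$. This covers each component and, when they exist, orders the covariance matrices.

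\begin{theo*}
The estimators $\widehat{Z}$ and $\widehat{{\bf I}}_{\rm std}$ are unbiased for $\bar{Z}$ and ${\bf I}$. As $N\to\infty$, the estimators $\widehat{Z}$, $\widehat{{\bf I}}_{\rm std}$ and $\widehat{{\bf I}}_{\rm self}$ converge in probability to $\bar{Z}$, ${\bf I}$ and ${\bf I}$. For every $N$, the variance of each one (first-order, for $\widehat{{\bf I}}_{\rm self}$) is at least that of its non-noisy counterpart.
\end{theo*}

\begin{proof}
Replacing ${\bf f}$ by ${\bf a}^\top{\bf f}$, we may take $f$ scalar. Let $S(h)$ be the average of the i.i.d.\ variables $y_n=w_nh(\x_n)$. Then
\begin{equation}\label{eq_three}
\widehat{Z}=S(1),\qquad
\widehat{I}_\text{std}=S\Big(\frac{f}{\bar{Z}}\Big),\qquad
\widehat{I}_\text{self}-I=\frac{\bar{Z}}{\widehat{Z}}\,S\Big(\frac{f-I}{\bar{Z}}\Big)\quad\text{if }\widehat{Z}\neq0,
\end{equation}
and the three variances in the statement are those of these three averages. Let $h$ be any of the three functions. By Fubini's theorem and Eq.~\eqref{eq_noise}, $\Exp[y_n]=\int hm$ and $\Exp[y_n^2]=\int h^2(m^2+s^2)/q$. Hence
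\begin{equation}\label{eq_mom}
\Exp[S(h)]=\int hm,\qquad
N\,\Var[S(h)]=\int\frac{h^2(m^2+s^2)}{q}-\Big(\int hm\Big)^2.
\end{equation}
The three means are $\bar{Z}$, $I$ and $0$, which proves unbiasedness. Setting $s=0$ can only decrease the second expression, which proves the three variance comparisons.

For convergence, we use the textbook truncation. Split each $y_n$ according to whether $|y_n|\leq K$. The bounded parts have an average with variance at most $K^2/N$, so
\[
\Exp\Big|S(h)-\int hm\Big|\leq \frac{K}{\sqrt{N}}+2\,\Exp\big[|y_1|{\bf 1}_{\{|y_1|>K\}}\big].
\]
Letting $N\to\infty$ and then $K\to\infty$, each average tends to its mean in $L^1$, hence in probability. In particular, the two factors of $\widehat{I}_\text{self}-I$ in Eq.~\eqref{eq_three} tend to $1$ and $0$.
\end{proof}

\noindent{\bf Cost of the noise.} By Eq.~\eqref{eq_mom}, the noise adds exactly $\frac1N\int h^2s^2/q$ to each variance. If the non-noisy variance is finite, the comparison is therefore strict unless $hs=0$ almost everywhere. Finite variances decay as $1/N$, and in that case Chebyshev's inequality can replace the truncation.

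\medskip
\noindent{\bf Exact variance of $\widehat{I}_\text{self}$.} The statement in \cite{source} does not say which variance is meant for $\widehat{I}_\text{self}$. If it is read as the exact variance at a fixed $N$, it is false, even for bounded and strictly positive realizations.

\medskip
\noindent{\bf Example.} Fix $N\geq2$. Let $q=m=1$ on $\mathcal{X}=[0,1]$, and let $f$ be the indicator of $A=[0,\frac14]$. The non-noisy self-normalized estimator is a binomial proportion, with variance $\frac{3}{16N}$. Take $\widetilde{m}=1$ outside $A$ and, on $A$,
\[
\widetilde{m}=\delta+\frac{1-\delta}{\delta}\,B,\qquad B\sim\text{Bernoulli}(\delta),\qquad \delta=\frac{1}{64N^2},
\]
so that $\Exp[\widetilde{m}]=1$. Except on an event of probability at most $4^{-N}+N\delta$, some sample falls outside $A$ and every $B$ is zero, in which case $\widehat{I}_\text{self}\leq N\delta$. Since $0\leq\widehat{I}_\text{self}\leq1$ always,
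\[
\Var[\widehat{I}_\text{self}]\leq\Exp[\widehat{I}_\text{self}]\leq 4^{-N}+2N\delta\leq\frac{1}{8N}+\frac{1}{32N}<\frac{3}{16N}.
\]

Thus, a comparison of exact variances needs $N$ to exceed a threshold that depends on the model. The next result provides such a comparison. It goes beyond what is proved in \cite{source}, and the Theorem does not rely on it. The proof is in Appendix~\ref{app}.

\begin{prop*}
Let $f$ be scalar and $\widetilde{m}\geq0$. Suppose that $\int f^2q$ and
\[
\sigma^2=\frac{1}{\bar{Z}^2}\int\frac{(f-I)^2(m^2+s^2)}{q}
\]
are finite. Then $N\,\Var[\widehat{I}_{\rm self}]\to\sigma^2$. Consequently, unless $(f-I)s=0$ almost everywhere, the exact variance of $\widehat{I}_{\rm self}$ is strictly larger than that of its non-noisy counterpart for all large $N$.
\end{prop*}

\section{Optimal Proposal Densities and Related Proofs}

\subsection{Optimal proposal for the three estimators}

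Let ${\bf h}$ be $1$, ${\bf f}/\bar{Z}$ or $({\bf f}-{\bf I})/\bar{Z}$. Define $r=\norm{{\bf h}}_2\sqrt{m^2+s^2}$ and $C=\int r$. We sum Eq.~\eqref{eq_mom} over the components $h_p$ and apply the Cauchy--Schwarz inequality to $r/\sqrt{q}$ and $\sqrt{q}$:
\[
N\sum_p\Var[S(h_p)]=\int\frac{r^2}{q}-\norm{\int{\bf h}\,m}_2^2\;\geq\; C^2-\norm{\int{\bf h}\,m}_2^2.
\]
If $C$ is $0$ or $\infty$, all proposals give the same value. Otherwise, equality holds if and only if $q=r/C$ almost everywhere. For $\widehat{Z}$, $\widehat{{\bf I}}_\text{std}$ and $\widehat{{\bf I}}_\text{self}$, respectively, we recover the proposals of \cite[Sect.~4]{source},
\[
q_\text{opt}\propto\sqrt{m^2+s^2},\qquad
q_\text{opt}\propto\norm{{\bf f}}_2\sqrt{m^2+s^2},\qquad
q_\text{opt}\propto\norm{{\bf f}-{\bf I}}_2\sqrt{m^2+s^2}.
\]
This last step is the standard one, and for scalar linear estimators the result is \cite[Lemma~1]{chenchoe}. If $r$ vanishes on a set of positive measure, then $r/C$ is not positive on $\mathcal{X}$, but the bound is still the infimum. Indeed, the defensive mixture \cite{hesterberg} $q_\varepsilon=(1-\varepsilon)r/C+\varepsilon q$ satisfies $\int r^2/q_\varepsilon\leq C^2/(1-\varepsilon)$.

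\subsection{Connection with other proofs}

{\bf Conditioning on the sample.} In \cite{source}, the noisy and non-noisy estimators are coupled through $\x_1,\dots,\x_N$. The conditional mean and variance of $\widehat{Z}$ are computed and recombined, and the argument is then carried over to $\widehat{{\bf E}}$. The second-moment formula is deduced afterwards. Computing it first makes the coupling unnecessary, because the non-noisy variance is the same formula at $s=0$. For $\widehat{{\bf I}}_\text{self}$, \cite{source} also evaluates the covariance of $\widehat{{\bf E}}$ and $\widehat{Z}$ by a double sum in an appendix, and the recent survey \cite[Sect.~6.3]{survey} still treats this ratio separately. Here it is one more choice of $h$.

\medskip
\noindent{\bf Limit theorems.} Tran et al.\ \cite{tran} build a target on an extended space from the density of the log-noise. They then apply the strong law of large numbers, the CLT and Slutsky's theorem. Rohrbach and Jack \cite[Sect.~3.2]{rohrbach} obtain the self-normalized comparison from a CLT followed by the conditional Jensen inequality. Both works assume positive weights. They also establish facts outside the Theorem, such as asymptotic normality. The variance of their Gaussian limit for IS is the constant $\sigma^2$ above, as also follows from Eqs.~\eqref{eq_three}--\eqref{eq_mom} and the classical CLT. None of our proofs uses this fact.

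\section{Conclusions}

The unbiasedness, consistency and variance increase of the noisy IS estimators follow from studying one weighted average for three choices of its argument. The two moments in Eq.~\eqref{eq_mom} also give the exact cost of the noise and the three optimal proposals. For the self-normalized estimator, the variance increase is a large-sample property: it always holds to first order, it holds eventually for the exact variance under the conditions of the Proposition, and it can fail at any prescribed $N\geq2$.

\appendix
\section{Exact variance of $\widehat{I}_\text{self}$ for large $N$}\label{app}

We prove the Proposition. Related moment bounds for self-normalized IS are given in \cite{agapiou,deligiannidis}, and the exponential bound below is Chernoff's method.

Rescaling $\widetilde{m}$ changes neither $\widehat{I}_\text{self}$ nor $\sigma^2$, so let $\bar{Z}=1$. Write $h=f-I$, $y_n=w_nh(\x_n)$, $S=S(h)$ and $D=\widehat{I}_\text{self}-I$. By Eq.~\eqref{eq_mom}, $\Exp[S]=0$ and $N\Exp[S^2]=\Exp[y_1^2]=\sigma^2$. As the weights are nonnegative, $S=\widehat{Z}D$ holds even if $\widehat{Z}=0$, and $D$ is a convex combination of the $h(\x_n)$. Hence $D^2\leq\sum_n h(\x_n)^2$, which is integrable.

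\medskip
\noindent{\bf Upper bound.} Fix $0<c<1$. The function $t\mapsto\Exp[e^{t(c-w_1)}]$ equals $1$ at $t=0$, where its right derivative is $c-1<0$ by dominated convergence. So it takes a value $\rho<1$ at some $t>0$. If $\widehat{Z}\geq c$, then $D^2\leq S^2/c^2$. If $\widehat{Z}<c$, then $\prod_j e^{t(c-w_j)}\geq1$. By independence,
\[
N\,\Exp[D^2]\leq\frac{\sigma^2}{c^2}+N\sum_{n=1}^N\Exp\Big[h(\x_n)^2\prod_{j=1}^N e^{t(c-w_j)}\Big]
\leq\frac{\sigma^2}{c^2}+N^2e^{tc}\rho^{N-1}\int h^2q.
\]
Letting $N\to\infty$ and then $c\to1$ gives $\limsup N\,\Var[D]\leq\sigma^2$.

\medskip
\noindent{\bf Lower bound.} Let $u_n$ be $y_n{\bf 1}_{\{|y_n|\leq K\}}$ minus its mean, and let $U$ be the average of the $u_n$. Expanding $\Var[D-S]\geq0$ and $\Exp[\widehat{Z}(D-U)^2]\geq0$, with $\widehat{Z}D=S$, gives
\[
\Var[D]\geq2\,\Exp[DS]-\frac{\sigma^2}{N},\qquad
\Exp[DS]\geq2\,\Exp[SU]-\Exp[\widehat{Z}U^2].
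\]
Here $N\Exp[SU]=\Exp[y_1u_1]$. Moreover, $\Exp[w_iu_ju_k]=0$ for $j\neq k$, because one of $u_j,u_k$ is centered and independent of the other two factors. Thus
\[
N\,\Exp[\widehat{Z}U^2]=\frac{\Exp[w_1u_1^2]+(N-1)\Exp[u_1^2]}{N}\;\longrightarrow\;\Exp[u_1^2],
\]
and therefore
\[
\liminf_{N\to\infty} N\,\Var[D]\geq4\,\Exp[y_1u_1]-2\,\Exp[u_1^2]-\sigma^2=\sigma^2-2\,\Exp[(y_1-u_1)^2].
\]
The last expectation equals $\Var[y_1{\bf 1}_{\{|y_1|>K\}}]$, which tends to $0$ as $K\to\infty$. Hence $N\,\Var[D]\to\sigma^2$.

The non-noisy estimator satisfies the same hypotheses with $s=0$. So $N$ times the difference of the two exact variances tends to $\int h^2s^2/q$, which is positive unless $hs=0$ almost everywhere. \hfill$\square$

\end{document}
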